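# Lower and upper bounds on the accuracy of bootstrapping sums of bounded independent processes, with applications to functional data

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62F40, 60F17, 62C20

**Keywords:** Multiplier bootstrap; Bounded Lipschitz distance; Minimax lower bound; Gaussian coupling; Functional data

**Abstract.** Chang and Ogden proved that the multiplier bootstrap for Hölder continuous images is consistent in the bounded Lipschitz distance of the supremum norm. We ask how small this distance can be. Consider $n$ equally weighted, independent, centered errors in the unit $\alpha$-Hölder ball on $[0,1]^g$. We show that no estimator of the law of their normalized sum, or of its Gaussian limit, has worst-case error of smaller order than $n^{-\min(\alpha/g,1/2)}$. The bootstrap with random signs attains this order up to a constant when $\alpha<g/4$, and up to logarithmic factors otherwise. For $\alpha<g/4$ and a regular grid of $p$ voxels, its worst-case distance from the limit has exact order $n^{-\alpha/g}+p^{-\alpha/g}\sqrt{\log 2p}$. We also treat vectors in $[-1,1]^p$ with $p\ge n$ and no smoothness. There the worst-case Wasserstein error in the maximum norm, for both the central limit theorem and the bootstrap, has exact order $\sqrt{\log(2p/n)}$. The main tool is a dimension-free Hessian bound for smoothed Lipschitz functions.

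## 1. Introduction

An imaging study that compares two groups of subjects produces a test statistic at every voxel. The resulting map can be summarized by its maximum, by its range, or by the highest level at which it has a connected cluster of a prescribed volume. All of these summaries are Lipschitz functionals for the supremum norm. A resampling method is especially useful if one set of simulated maps calibrates all such functionals at once.

Chang and Ogden [1] proved a guarantee of this kind for a version of the multiplier bootstrap of Zhu et al. [2], building on Jain and Marcus [3] and Kosorok [4]. For errors that are Hölder continuous of order $\alpha$ on a $g$-dimensional rectangle, the bounded Lipschitz distance between the bootstrap law and the Gaussian limit tends to zero. Their argument uses about $n^{g/\alpha}$ voxels for $n$ subjects and gives no rate. We ask how accurate the approximation can be, whether another method could do better, and how many voxels are needed. Throughout, the errors or their Hölder norms are bounded by a constant.

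Much is known about the maximum alone and about probabilities of rectangles [5–7], but those results do not cover all Lipschitz functionals. For the law of the whole process, the usual approach is to discretize and then apply a finite-dimensional coupling [8–10]. Kutta and Kokoszka [10] obtain in this way a polynomial rate, with an unspecified exponent, for dependent functional data.

The available couplings are too weak to identify the optimal rate, which turns out to be decided in dimension $p\asymp n$. For vectors in $[-1,1]^p$, the maximum-norm Yurinskii coupling of Cattaneo, Masini and Underwood [9, Corollary 2.3] has error $(p^2/n)^{1/6}$ up to logarithms, or $(p^3/n^2)^{1/8}$ if third moments vanish. Higher-order versions are studied in [11]. Eldan, Mikulincer and Zhai [12], improving on Zhai [13], obtain the Euclidean bound $Cp\sqrt{(\log n)/n}$; see [14,15] for recent Euclidean and Hilbert space results. At $p=n$, each of the bounds just quoted exceeds the error $C\sqrt{\log n}$ of an independent coupling in the maximum norm.

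We show that the correct error at $p=n$ is a constant, and that for all $p\ge n$ it is of order $\sqrt{\log(2p/n)}$. This is the order in Spencer's discrepancy theorem [16], after normalization. A multiscale version gives the exact minimax rate $n^{-\alpha/g}$ for Hölder processes with $\alpha<g/4$. A second argument gives the optimal exponent for the remaining $\alpha$, with a logarithmic loss. To our knowledge these rates are new.

Section 2 describes the model, and Section 3 collects background. Section 4 states the bounds for sums. Section 5 applies them to regression residuals observed on a grid. The proofs are in the Appendix.

## 2. Framework and bootstrap method

Let $T=[0,1]^g$, $0<\alpha\le1$ and $\gamma=\alpha/g$. Write $\|f\|_T=\sup_t|f(t)|$ and
$$\mathcal H=\{f:\ \|f\|_T\le1,\ |f(s)-f(t)|\le|s-t|_\infty^\alpha\ \text{ for all }s,t\in T\}.$$
We use the following conditions.

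**(A)** The errors $\epsilon_1,\dots,\epsilon_n$ are independent and centered. The weights $b_i$ are deterministic, with $\sum_i b_i^2=1$.

**(B)** The multipliers $c_1,\dots,c_n$ are independent uniform signs, independent of the errors.

**(H)** Each $\epsilon_i$ takes values in $\mathcal H$.

The effective sample size is $m=1/\max_i b_i^2$. We call the weights *balanced* if $|b_i|=n^{-1/2}$ for all $i$, as in a comparison of two groups of equal size. In that case $m=n$. Put
$$X_n=\sum_i b_i\epsilon_i,\qquad \tilde X_n=\sum_i c_ib_i\epsilon_i .$$
Let $X$ be the centered Gaussian element with the covariance of $X_n$. For identically distributed errors it is the usual limit process.

In the application, $y(t)=\mathbf D\beta(t)+\epsilon(t)$, where $\mathbf D$ is a fixed $n\times k$ matrix of rank $k$. The null hypothesis is $\beta_k\equiv0$. The vector $b$ is the last row of $(\mathbf D^{\mathsf T}\mathbf D)^{-1}\mathbf D^{\mathsf T}$, scaled to unit length. Let $\Pi$ be the orthogonal projection onto the span of the first $k-1$ columns of $\mathbf D$. Under the null hypothesis, the restricted residuals are $\hat\epsilon=(I-\Pi)\epsilon$.

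Divide $T$ into $p$ equal cubes, where $p$ is the $g$th power of an integer, and let $s_p(t)$ be the center of the cube containing $t$. Up to a common deterministic factor, the null statistic and its bootstrap version in [1] are
$$X_n^*=X_n\circ s_p,\qquad \hat X_n^*=\sum_i c_ib_i\,\hat\epsilon_i\circ s_p .$$

## 3. Preliminaries

For random elements of a normed space, or their laws, define
$$W(\xi,\xi')=\sup\{|Eh(\xi)-Eh(\xi')|:\ h\text{ is 1-Lipschitz}\}.$$
In a separable Banach space this is the least value of $E\|\xi-\xi'\|$ over all couplings. Adding the restriction $|h|\le1$ gives the bounded Lipschitz distance $d_{BL}\le W$ used in [1]. Unless stated otherwise, the norm is the supremum norm. A bootstrap process inside either distance stands for its conditional law given the errors.

The letters $c,C$ denote positive constants depending at most on $\alpha$ and $g$. In Theorem 1 and Proposition 1 they are universal. We write $|v|$ for the Euclidean norm of a vector.

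Call $\xi$ *$a$-sub-Gaussian* if $Ee^{\lambda\xi}\le e^{\lambda^2a^2/2}$ for all real $\lambda$. The largest absolute value among $N$ such variables has mean at most $a\sqrt{2\log 2N}$.

Assume (A), (B) and (H), and let $\xi$ be $X$, $\tilde X_n$, or $\sum_i w_i\epsilon_i$ with $|w|=1$. Then $\xi(t)$ is 1-sub-Gaussian and $\xi(s)-\xi(t)$ is $|s-t|_\infty^\alpha$-sub-Gaussian. In particular $X$ has a continuous version. Repeatedly bisecting the sides of the voxels gives
$$E\|\xi-\xi\circ s_p\|_T\le\sum_{j\ge1}p^{-\gamma}2^{-j\alpha}\sqrt{2\log(2p\,2^{jg})}\le C\delta_p,\qquad \delta_p:=p^{-\gamma}\sqrt{\log2p}.\tag{1}$$
Taking $p=1$ also shows that $E\|\xi\|_T\le C$.

We use two further published results.

*Wright–Fisher diffusion* [17]. From every probability vector on a finite set, one can start a process $(q_z(u))_{u\ge0}$ of probability vectors whose coordinates are continuous martingales with
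$$d\langle q_z,q_{z'}\rangle=q_z(1_{\{z=z'\}}-q_{z'})\,du.\tag{2}$$

*Rosenthal's inequality in Hilbert space* [18, Theorem 4.1]. If the $\xi_i$ are independent and centered, $\|\xi_i\|\le M$ and $q\ge2$, then
$$\Big(E\Big\|\sum_i\xi_i\Big\|^q\Big)^{1/q}\le C\sqrt q\,\Big(\sum_iE\|\xi_i\|^2\Big)^{1/2}+CqM.\tag{3}$$

## 4. Main bootstrap results

We begin with $p$ voxels and no smoothness.

**Theorem 1.** *Let the errors take values in $[-1,1]^p$, and give $\mathbb R^p$ the maximum norm.*

*(i) Under (A) and (B), if $p\ge m$, then*
$$W(X_n,X)+E\,W(\tilde X_n,X)\le C\sqrt{\log(2p/m)}.$$

*(ii) For balanced weights and every $p\ge n$, there are i.i.d. symmetric errors such that $W(X_n,X)$ and $W(\tilde X_n,X)$ are both at least $c\sqrt{\log(2p/n)}$. The second bound holds for every sample.*

**Remark 1.** No assumption is made on the covariance. For $p=n$ and balanced weights, $X_n$ and $X$ may both have norm of order $\sqrt{\log n}$. They can nevertheless be coupled so that their largest coordinate difference has bounded mean.

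For Hölder processes, define
$$r(m)=\begin{cases}m^{-\gamma},&\gamma<1/4,\\ m^{-\min(\gamma,1/2)}\log^6(2m),&\gamma\ge1/4.\end{cases}$$

**Theorem 2.** *Under (A), (B) and (H),*
$$W(X_n,X)+E\,W(\tilde X_n,X)\le C\,r(m).$$

An *estimator* is any law $\hat{\mathcal L}$ on $\ell^\infty(T)$ that depends measurably on $\epsilon_1,\dots,\epsilon_n$. The next result therefore applies to every resampling scheme, even one that observes the errors everywhere. We write $E^*$ for outer expectation.

**Theorem 3 (Lower bound).** *Let the weights be balanced and the multipliers satisfy (B). Let the errors be i.i.d. with law $P$, where $P$ ranges over the symmetric laws on $\mathcal H$.*

*(i) For each $n$ there is a $P$ such that $d_{BL}(X_n,X)$ and $d_{BL}(\tilde X_n,X)$ are both at least $c\,n^{-\min(\gamma,1/2)}$. The second bound holds for every sample.*

*(ii) Every estimator satisfies*
$$\sup_PE_P^*\,d_{BL}(\hat{\mathcal L},X)\ge c\,n^{-\min(\gamma,1/2)}.$$
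*The same holds with $X_n$ in place of $X$.*

**Remark 2.** The sign bootstrap is thus minimax up to a constant when $\alpha<g/4$. Up to logarithms, it is minimax for every $\alpha\le1$. For Lipschitz images in three dimensions, the best exponent is $1/3$.

The second-moment assumptions of [1] do not by themselves give any uniform rate. Take balanced weights and errors constant in $t$, equal to $\pm\sqrt n$ with probability $1/(2n)$ each and to zero otherwise. Then $X_n$ is integer valued, whereas $X$ is standard normal.

## 5. Main results for functional data on a grid

**Theorem 4.** *Consider the regression model of Section 2 under the null hypothesis, and assume (A), (B) and (H).*

*(i) For every design and every grid,*
$$E\,W(\hat X_n^*,X_n^*)\le C\big\{r(m)+\sqrt{k/m}\big\},$$
$$W(X_n^*,X)+E\,W(\hat X_n^*,X)\le C\big\{r(m)+\sqrt{k/m}+\delta_p\big\}.$$

*(ii) Suppose also that $\alpha<g/4$, the weights are balanced, and $k\le n^{1-2\gamma}$. Taking suprema over i.i.d. centered errors with law $P$ on $\mathcal H$,*
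$$\sup_P d_{BL}(X_n^*,X)\ \asymp\ \sup_PE\,d_{BL}(\hat X_n^*,X)\ \asymp\ n^{-\alpha/g}+p^{-\alpha/g}\sqrt{\log2p},$$
*with constants depending only on $\alpha$ and $g$.*

**Remark 3.** The two distances in (ii) correspond to the two conclusions of [1, Theorem 3]. Under the assumptions of (ii), they attain their best order if and only if
$$p\gtrsim n(\log 2n)^{g/(2\alpha)}.$$
Smoothness therefore affects the required number of voxels only through a logarithm. The proof in [1] uses $p\asymp n^{g/\alpha}$, which exceeds $n^4$ in this range. The first bound in (i), which concerns the statistic actually computed, holds at every resolution.

## 6. Discussion

The lower bounds concern all Lipschitz functionals simultaneously. They do not rule out faster rates for one fixed functional, and in particular they are not lower bounds on the level error of the maximum test.

For $\alpha\ge g/4$ we have identified the exponent but not the logarithmic factor. The proof of Proposition 1 smooths only with added noise, and for $\alpha>g/4$ the coarsest scales dominate its bound. Proposition 2 also uses the smoothing supplied by $X$ itself, at the cost of logarithms. We do not know whether the two arguments can be combined.

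## Appendix

Sections A.1–A.3 take place in $\mathbb R^N$, with coordinates divided into blocks $I_0,\dots,I_J$ of sizes $d_0,\dots,d_J$. For positive numbers $a_j$, put
$$K=\{z:\ |z_x|\le a_j\text{ for all }j\text{ and }x\in I_j\},\qquad \|z\|_+=\sum_j\max_{x\in I_j}|z_x|.$$
Assume (A) and (B), with errors taking values in $K$. Let
$$\mathcal D=W(X_n,X)+E\,W(\tilde X_n,X),$$
computed in the norm $\|\cdot\|_+$.

Let $\mathcal F$ consist of the smooth functions whose derivatives of each positive order are bounded and which satisfy
$$\sum_{x\in I_j}|\partial_xh|\le1\quad\text{for every }j.\tag{4}$$
Condition (4) says that $h$ is 1-Lipschitz. By mollification, $W$ is a supremum over $\mathcal F$. For matrices, $\langle M,M'\rangle=\sum_{x,y}M_{xy}M'_{xy}$.

### A.1. A dimension-free smoothing inequality

Integration by parts bounds second derivatives of a smoothed function in terms of the score of the noise. Taking a maximum of scores over coordinates usually costs a logarithm. We instead integrate by parts only where the score is moderate, and pass the remaining entries of the Hessian to fresh noise. The general plan of treating most of a problem and iterating on the remainder is familiar from Spencer [16] and Bourgain and Brezis [19].

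Let $\rho(u)=\prod_x\cos^2(\pi u_x/2)$ on $[-1,1]^N$. This is a log-concave probability density. Its coordinate scores are independent and centered, with variance $\pi^2$.

**Lemma 1.** *Let $U$ have density $\rho$. For $v\in\mathbb R^N$ and $\lambda>0$, there is a measurable $\chi:\mathbb R^N\to[0,1]$ such that*
$$P\{\chi(U)<1\}\le\pi^2|v|^2/\lambda^2,\qquad |E\,\chi(U)\partial_vf(U)|\le\lambda E|f(U)|$$
*for every continuously differentiable $f$.*

**Proof.** If $v=0$, take $\chi=1$. Otherwise condition on the line $\{w+sv:s\in\mathbb R\}$, $w\perp v$, that contains $U$. The conditional density $\varrho(s)$ is smooth, positive and log-concave on a bounded open interval, and it vanishes at both ends.

Let $R$ be its distribution function, and put $\varphi=\varrho\circ R^{-1}$. Since $\varphi'\circ R=\varrho'/\varrho$, the function $\varphi$ is concave on $[0,1]$, with $\varphi(0)=\varphi(1)=0$. Define
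$$\psi(t)=\min\{\varphi(t),\lambda t,\lambda(1-t)\},\qquad \chi=\psi(R)/\varphi(R).$$
The function $\psi$ is concave, vanishes at $0$ and $1$, and has endpoint slopes in $[-\lambda,\lambda]$. Hence it is $\lambda$-Lipschitz. Consequently $\chi\varrho=\psi(R)$ vanishes at the ends of the interval and satisfies $|(\chi\varrho)'|\le\lambda\varrho$ almost everywhere. Integration by parts gives the second assertion.

By concavity, $\{t:\varphi(t)>\lambda t\}$ is empty or is an interval $(0,t_0)$ with $\varphi(t_0)=\lambda t_0$. Cauchy–Schwarz gives $\lambda^2t_0\le\int_0^1(\varphi')_+^2$. In the same way, $\{t:\varphi(t)>\lambda(1-t)\}$ has length at most $\lambda^{-2}\int_0^1(\varphi')_-^2$. The conditional probability of $\{\chi<1\}$ is therefore at most $\lambda^{-2}\int(\varrho'/\varrho)^2\varrho$. Averaging over lines gives $\lambda^{-2}E(\partial_v\log\rho(U))^2=\pi^2|v|^2/\lambda^2$. ∎

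The formula for $\chi$ is jointly measurable in $v$ and $u$. Let $U_l,U_l'$, $l\ge1$, be independent with density $\rho$, and set
$$V_r=\sum_{l\ge r}2^{-l-1}(U_l+U_l').$$
Then $V_1\in[-1,1]^N$. Let $\sigma$ be a diagonal matrix with the value $\sigma_j>0$ on the block $I_j$.

**Lemma 2.** *Let $h\in\mathcal F$ and $F(z)=Eh(z+\sigma V_1)$. For all $z,j,j'$ and every $S\subset I_j\times I_{j'}$,*
$$\sum_{(x,y)\in S}|\partial_x\partial_yF(z)|\le\frac{64\pi\,|S|^{1/4}}{\sqrt{\sigma_j\sigma_{j'}}}.$$

This is a weak-type, nonlinear analogue of Littlewood's $4/3$ inequality for bilinear forms [20].

**Proof.** Let $\kappa_r$ be the smallest number such that
$$|E\langle M,\nabla^2h(z+\sigma V_r)\rangle|\le\kappa_r|\operatorname{supp}M|^{1/4}\tag{5}$$
for all $z$ and all matrices $M$ supported on $I_j\times I_{j'}$ with entries in $[-1,1]$. Since $\nabla^2h$ is bounded, $\sup_r\kappa_r<\infty$.

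Fix $r$, $z$ and such an $M\ne0$. Put $\mu=|\operatorname{supp}M|$ and $s=2^{-r-1}$, so that $V_r=sU_r+sU_r'+V_{r+1}$. Let $\lambda>0$.

*Rows.* For $x\in I_j$, apply Lemma 1 in the variable $U_r$, conditionally on the other noise variables. Take $f=\partial_xh(z+\sigma V_r)$ and $v=M_{x\cdot}/(s\sigma_{j'})$. We obtain cutoffs $\chi_x(U_r)$ with
$$\sum_{x\in I_j}\Big|E\,\chi_x(U_r)\sum_yM_{xy}\partial_x\partial_yh(z+\sigma V_r)\Big|\le\lambda E\sum_{x\in I_j}|\partial_xh(z+\sigma V_r)|\le\lambda .$$
What remains is the matrix $M'_{xy}=(1-\chi_x(U_r))M_{xy}$. Its number $n_1$ of nonzero rows satisfies
$$En_1\le\pi^2\mu/(s\sigma_{j'}\lambda)^2 .$$

*Columns.* Condition on $U_r$ and repeat this step for the columns of $M'$, using the variable $U_r'$ and the symmetry of the Hessian. This costs another $\lambda$. It leaves a matrix $M''$ whose number $n_2$ of nonzero columns satisfies
$$E(n_2\mid U_r)\le\pi^2\mu/(s\sigma_j\lambda)^2 .$$

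*Remainder.* The matrix $M''$ depends only on $(U_r,U_r')$. Its entries lie in $[-1,1]$, and at most $n_1n_2$ of them are nonzero. Condition on $(U_r,U_r')$, apply the definition of $\kappa_{r+1}$, and use Jensen's inequality. The left side of (5) is at most
$$2\lambda+\kappa_{r+1}\{E(n_1n_2)\}^{1/4}\le2\lambda+\kappa_{r+1}\frac{\pi\mu^{1/2}}{s\lambda\sqrt{\sigma_j\sigma_{j'}}}.$$
The choice $\lambda=4\pi\mu^{1/4}/(s\sqrt{\sigma_j\sigma_{j'}})$ yields
$$\kappa_r\le\frac{16\pi\,2^r}{\sqrt{\sigma_j\sigma_{j'}}}+\frac{\kappa_{r+1}}4 .$$
Iteration gives $\kappa_1\le64\pi/\sqrt{\sigma_j\sigma_{j'}}$. Finally, take $M_{xy}=\operatorname{sign}(\partial_x\partial_yF(z))$ on $S$ and zero elsewhere. ∎

### A.2. The bound without logarithmic loss

We use a martingale embedding to reduce Gaussian approximation to fluctuations of a covariance. This idea is due to Eldan, Mikulincer and Zhai [12].

We may assume that each $\epsilon_i$ takes finitely many values. Indeed, replace it by its conditional mean given a finite partition of $K$. This preserves centering and membership in $K$, and both terms of $\mathcal D$ converge as the mesh tends to zero.

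To treat both terms together, let $P_i$ be either the law of $\epsilon_i$, or the random law $(\delta_{\epsilon_i}+\delta_{-\epsilon_i})/2$. Write $\mathcal P=(P_1,\dots,P_n)$. Given $\mathcal P$, run independent Wright–Fisher diffusions $P_{i,u}$ started at $P_i$. These processes are also independent unconditionally.

By (2), the conditional mean of $q_z(u)q_{z'}(u)$ is $e^{-u}q_z(0)q_{z'}(0)$ for $z\ne z'$. Thus $P_{i,u}$ converges to a point mass, whose location has conditional law $P_i$. Moreover,
$$\operatorname{Cov}(P_{i,u})=\int\zeta\zeta^{\mathsf T}d\nu_{i,u}(\zeta),\qquad \nu_{i,u}=2\sum_{z\ne z'}q_z(u)q_{z'}(u)\,\delta_{(z-z')/2}.\tag{6}$$
The measure $\nu_{i,u}$ is supported on $K$. Its mass is at most $2$, and its expected mass is at most $2e^{-u}$.

Let $\Sigma=\operatorname{Cov}(X)$, and define
$$Y_u=\sum_ib_i\int z\,dP_{i,u}(z),\qquad \Delta_u=\sum_ib_i^2\operatorname{Cov}(P_{i,u})-e^{-u}\Sigma .$$
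Then $Y_0=0$ and $E\Delta_u=0$. Given $\mathcal P$, the limit $Y_\infty$ has the law of $X_n$ in the first case and the bootstrap law in the second. Take $X$ independent of all these variables.

**Lemma 3.** *For $F\in\mathcal F$,*
$$E\{F(Y_\infty)\mid\mathcal P\}-EF(X)=\frac12\int_0^\infty E\big\{\langle\Delta_u,\nabla^2F(Y_u+e^{-u/2}X)\rangle\mid\mathcal P\big\}\,du.$$

**Proof.** The function $\Phi(u,z)=EF(z+e^{-u/2}X)$ satisfies $\partial_u\Phi=-\frac12e^{-u}\langle\Sigma,\nabla^2\Phi\rangle$. By (2), the bounded martingale $Y$ has quadratic variation with derivative $\sum_ib_i^2\operatorname{Cov}(P_{i,u})$. Apply Itô's formula to $\Phi(u,Y_u)$ and let $u\to\infty$. ∎

**Proposition 1.** *With $w_j=a_j\min(1,d_j/m)^{1/4}$,*
$$\mathcal D\le C\Big(\sum_j\sqrt{w_j}\Big)^2+C\sum_ja_j\sqrt{\log_+(d_j/m)} .$$

**Proof.** Put $\sigma_j=w_j$ and $\tau_j=\sigma_j+4a_j\sqrt{\log_+(d_j/m)}$. Choose smooth functions $\theta_j$ that vanish on $[-\tau_j,\tau_j]$, with $0\le\theta_j'\le1$ everywhere and $\theta_j'=1$ outside $[-2\tau_j,2\tau_j]$. Let $\theta$ apply $\theta_j$ to each coordinate in $I_j$.

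For $h\in\mathcal F$ we have $h\circ\theta\in\mathcal F$. Define $F(z)=E(h\circ\theta)(z+\sigma V_1)$. Then
$$\sup|F-h|\le\sum_j(2\tau_j+\sigma_j),$$
which is within the claimed bound. It remains to estimate the integral in Lemma 3, uniformly in $h$.

Fix $u$, and let $Z=Y_u+e^{-u/2}X$. Call $x\in I_j$ *active* if $|Z_x|\ge\tau_j-\sigma_j$. The derivative $\partial_x\partial_yF(Z)$ vanishes unless both $x$ and $y$ are active.

By Hoeffding's lemma, $Y_{\infty,x}$ is $a_j$-sub-Gaussian. By Jensen's inequality, so is $Y_{u,x}$. Hence $Z_x$ is $\sqrt2a_j$-sub-Gaussian, and
$$P(x\text{ is active})\le2\min(1,m/d_j)^4.\tag{7}$$

Now let $(x,y)\in I_j\times I_{j'}$. The $(x,y)$ entry of $\operatorname{Cov}(P_{i,u})$ has absolute value at most $a_ja_{j'}$. By (6), its mean absolute value is at most $2e^{-u}a_ja_{j'}$. Since $\sum_ib_i^4\le1/m$, the inequalities of Hoeffding and Chebyshev give
$$P\{|\Delta_{u,xy}|>v\,a_ja_{j'}/\sqrt m\}\le2\min(e^{-v^2/2},\,e^{-u}v^{-2}),\qquad v>0.\tag{8}$$

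Let $S_v$ be the set of pairs of active coordinates in $I_j\times I_{j'}$ for which the event in (8) occurs. We have four bounds on $P\{(x,y)\in S_v\}$, two from (7) and two from (8). Taking their geometric mean and summing over pairs gives
$$E|S_v|\le2\min(d_j,m)\min(d_{j'},m)\,e^{-u/4}e^{-v^2/8}v^{-1/2}.$$
Write each $|\Delta_{u,xy}|$ as an integral of indicators, and apply Lemma 2 to $h\circ\theta$. This yields
$$\sum_{x\in I_j,\,y\in I_{j'}}|\Delta_{u,xy}|\,|\partial_x\partial_yF(Z)|\le\frac{64\pi a_ja_{j'}}{\sqrt{m\sigma_j\sigma_{j'}}}\int_0^\infty|S_v|^{1/4}dv .$$
The right side does not depend on $h$. By Jensen's inequality, its mean is at most
$$Ce^{-u/16}\frac{w_jw_{j'}}{\sqrt{\sigma_j\sigma_{j'}}}=Ce^{-u/16}\sqrt{w_jw_{j'}}.$$
Sum over $j,j'$ and integrate over $u$. ∎

### A.3. A bound for smoother processes

In this section $d_j=2^{jg}$, $a_j=d_j^{-\gamma}$, and $J\ge0$ is the least integer with $d_J\ge m$. Put
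$$\ell=\log(2m),\qquad \eta=\max_{j\le J}a_j\sqrt{d_j/m}.$$
Then $J+1\le C\ell$, $N\le Cm$, and $m^{-1/2}\le\eta\le Cm^{-\min(\gamma,1/2)}$. For a positive definite matrix $\Gamma$, write $|v|_\Gamma^2=v^{\mathsf T}\Gamma^{-1}v$.

**Lemma 4.** *Let $Q$ be a finitely supported measure on $K$ of mass at most $2$, and let $\Gamma=\int\zeta\zeta^{\mathsf T}dQ+\eta^2I$. For $\zeta$ in the support of $Q$, there are matrices $B(\zeta)$ with symmetric part $\zeta\zeta^{\mathsf T}$ whose rows satisfy*
$$|B_x(\zeta)|_\Gamma\le C\eta m\ell^{5/2},\qquad \int|B_x|_\Gamma^2\,dQ\le C\eta^2m\ell^5 .$$

**Proof.** *Step 1: successive regressions.* Let $0\le Q'\le Q$ have mass at most $q$, and put $\Gamma'=\int\zeta\zeta^{\mathsf T}dQ'+\eta^2I$. Then $|\cdot|_\Gamma\le|\cdot|_{\Gamma'}$. Write $[j]=I_0\cup\dots\cup I_j$, and let $\Gamma_j'$ be the corresponding principal submatrix. Define
$$\Lambda_j(\zeta)=\zeta_{[j]}^{\mathsf T}(\Gamma_j')^{-1}\zeta_{[j]},\qquad R_j\zeta=\Gamma'_{\cdot,[j]}(\Gamma_j')^{-1}\zeta_{[j]} .$$
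The $R_j$ are increasing orthogonal projections for $|\cdot|_{\Gamma'}$, and $|R_j\zeta|_{\Gamma'}^2=\Lambda_j(\zeta)$. Also $\Lambda_j(\zeta)\le|\zeta|^2/\eta^2\le(J+1)m$.

Put $e_j=\zeta-R_j\zeta$ and $e_{-1}=\zeta$, so that $e_J=0$. By telescoping, the matrix
$$B(\zeta)=\sum_{j=0}^J(e_{j-1}+e_j)(e_{j-1}-e_j)^{\mathsf T}\tag{9}$$
has symmetric part $\zeta\zeta^{\mathsf T}$. Its rows satisfy
$$|B_x|_\Gamma\le\sum_j(|e_{j-1,x}|+|e_{j,x}|)\Lambda_j^{1/2}.\tag{10}$$

If $x\in[j]$, then $e_{j,x}=0$. If $x\in I_{j'}$ with $j'>j$, then $(R_j\zeta)_x=w^{\mathsf T}\zeta_{[j]}$, where $\Gamma_j'w=\int\zeta_{[j]}\zeta_x\,dQ'$. Cauchy–Schwarz gives
$$w^{\mathsf T}\Gamma_j'w=\int(w^{\mathsf T}\zeta_{[j]})\zeta_x\,dQ'\le(w^{\mathsf T}\Gamma_j'w)^{1/2}a_{j'}\sqrt q .$$
Hence $\int(R_j\zeta)_x^2dQ'\le qa_{j'}^2$ and $(R_j\zeta)_x^2\le qa_{j'}^2\Lambda_j$. It follows that, for every $x$, both $e_{j-1,x}$ and $e_{j,x}$ have $L^2(Q')$ norm at most $2a_j\sqrt q$. Both are also bounded in absolute value by $a_j(1+\sqrt{q\Lambda_j})$.

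Suppose now that, on the support of $Q'$,
$$q\Lambda_j\le L_j:=4d_j(J+1)\log(1+2m)\quad\text{for all }j.\tag{11}$$
Since $\sum_ja_j\sqrt{L_j}\le C\eta\sqrt m\,\ell^2$, inequality (10) gives, on that support,
$$|B_x|_\Gamma\le C\eta m\ell^{5/2},\qquad \int|B_x|_\Gamma^2\,dQ'\le C\eta^2m\ell^4.\tag{12}$$

*Step 2: finding a large piece that satisfies (11).* This is a form of outlier removal, in the spirit of Dunagan and Vempala [21]. Let $Q^\circ$ be a restriction of $Q$ with mass $q>0$. Over $0\le Q'\le Q^\circ$, maximize
$$\Psi(Q')=Q'(K)-q\sum_jL_j^{-1}\log\det(\eta^{-2}\Gamma_j').$$
This is a convex function of finitely many masses. Some maximizer $Q'$ is therefore a restriction of $Q^\circ$.

The derivative of $\Psi$ with respect to the mass at $\zeta$ is $1-q\sum_j\Lambda_j(\zeta)/L_j$. It must be nonnegative on the support of the maximizer, which proves (11). By Hadamard's inequality, the $j$th log determinant lies between $0$ and $2d_j\log(1+2m)$. Thus
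$$Q'(K)\ge\Psi(Q')\ge\Psi(Q^\circ)\ge q/2.$$

*Step 3: iteration.* Starting from $Q$, remove such pieces until the remaining mass is at most $1/m$. There are at most $C\ell$ pieces, and (12) holds on each of them.

On the remainder, use (9) with $Q'=0$. Then $R_j$ is a coordinate projection, so
$$|B_x|_\Gamma\le\sum_j2a_j\cdot a_j\sqrt{d_j}/\eta\le C\sqrt m\le C\eta m .$$
The remainder contributes at most $C\eta^2m$ to the integral. Adding the contributions proves the lemma. ∎

**Proposition 2.** *In the setting of this section, $\mathcal D\le C\eta\ell^6$.*

**Proof.** For $h\in\mathcal F$, let $F(z)=Eh(z+\eta G_0)$, where $G_0$ is standard normal in $\mathbb R^N$. Then $\sup|F-h|\le C\eta\ell^{3/2}$.

Fix $u$, and let $G\sim N(0,\Gamma)$ with $\Gamma=e^{-u}\Sigma+\eta^2I$. For any fixed $z$ and matrix $M$, Gaussian integration by parts and (4) give
$$|E\langle M,\nabla^2F(z+e^{-u/2}X)\rangle|=\Big|E\sum_x\partial_xh(z+G)\,M_x^{\mathsf T}\Gamma^{-1}G\Big|\le C\ell^{3/2}\max_x|M_x|_\Gamma.\tag{13}$$
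In Lemma 3 we may apply (13) conditionally, with $z=Y_u$ and any matrix $M$ that is independent of $X$ and has symmetric part $\Delta_u$.

For $u>2\ell$, take $M=\Delta_u$. By (6),
$$E\max_x|M_x|_\Gamma\le4e^{-u}\sqrt N/\eta\le Cme^{-u}.$$
These values of $u$ contribute at most $C\eta\ell^{3/2}$.

For $u\le2\ell$, apply Lemma 4 to $Q=\sum_ib_i^2E\nu_{i,u}$, which has second moment matrix $e^{-u}\Sigma$. Take
$$M=\sum_ib_i^2\Big(\int B\,d\nu_{i,u}-E\int B\,d\nu_{i,u}\Big).$$
Each row of $M$ is a sum of independent centered vectors with $\Gamma$-norm at most $C\eta\ell^{5/2}$. The sum of their second moments is at most
$$\frac2m\int|B_x|_\Gamma^2\,dQ\le C\eta^2\ell^5.$$
Inequality (3), with $q=\max(2,\log N)$, gives $E\max_x|M_x|_\Gamma\le C\eta\ell^{7/2}$. By (13), the interval $[0,2\ell]$ contributes at most $C\eta\ell^6$. None of these bounds depends on $h$. ∎

### A.4. Proofs of Theorem 1(i) and Theorem 2

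**Proof of Theorem 1(i).** Apply Proposition 1 with one block, $d_0=p$ and $a_0=1$. ∎

**Proof of Theorem 2.** Let $I_j$ index the $d_j=2^{jg}$ dyadic cubes of side $2^{-j}$. For $j\ge1$, the coefficient of a function at a cube is its value at the center minus its value at the center of the parent cube. For $j=0$, it is the value at the center of $T$.

A function in $\mathcal H$ has coefficients bounded by $a_j=d_j^{-\gamma}$. The linear map from the coefficients of levels $0,\dots,J$ to $f\circ s_{d_J}$ is a contraction from $\|\cdot\|_+$ to $\|\cdot\|_T$. By (1), the quantity in Theorem 2 is therefore at most $\mathcal D+C\delta_{d_J}$.

If $\gamma<1/4$, use Proposition 1. Here
$$w_j=m^{-\gamma}\min\{(d_j/m)^{1/4-\gamma},\,(d_j/m)^{-\gamma}\}$$
decreases geometrically on both sides of $d_j=m$. Also $\sum_ja_j\sqrt{\log_+(d_j/m)}\le Cm^{-\gamma}$. Thus $\mathcal D\le Cm^{-\gamma}$ for every $J$, and we let $J\to\infty$.

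If $\gamma\ge1/4$, choose $J$ as in Section A.3. Then $\delta_{d_J}\le Cm^{-\gamma}\ell^{1/2}$, and Proposition 2 completes the proof. ∎

### A.5. Proofs of Theorem 1(ii) and Theorem 3

We use a lattice obstruction, as in [13], together with the standard arguments of Assouad and Le Cam (see [22]).

Let $d$ be a power of two, and let $v_1,\dots,v_d\in\{-1,1\}^d$ be the rows of a Hadamard matrix. Fix $\omega\in\{0,1\}^d$. Generate each error by drawing $y$ uniformly from $\{1,\dots,d\}$ and returning $\pm\omega_yv_y$ with a fair sign.

Define $\lambda_y(z)=\sqrt n\,v_y^{\mathsf T}z/d$. For balanced weights, $\lambda_y(X_n)$ and $\lambda_y(\tilde X_n)$ are integers, whereas $\lambda_y(X)\sim N(0,\omega_yn/d)$. By Cauchy–Schwarz and orthogonality,
$$\sum_y|\lambda_y(z)|\le\sqrt{nd}\,|z|_\infty.\tag{14}$$

**Proof of Theorem 1(ii).** Let $d$ be the largest power of two not exceeding $p$. Take all $\omega_y=1$, and set the other $p-d$ coordinates to zero. Put $R=d/n$, so that $R>1/2$.

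Suppose first that $R\le R_0$, where $R_0$ is a large universal constant. By (14), the function $(nd)^{-1/2}\sum_y\operatorname{dist}(\lambda_y(z),\mathbb Z)$ is 1-Lipschitz. It vanishes at $X_n$ and $\tilde X_n$. Its mean at $X$ is $\sqrt R\,E\operatorname{dist}(N(0,1/R),\mathbb Z)\ge c$.

Suppose now that $R>R_0$. Both $X_n$ and $\tilde X_n$ lie in a fixed set $S$ with
$$|S|\le\binom{2d+n-1}{n}\le(3eR)^n,$$
while $X\sim N(0,I_d)$. For $R_0$ large, $P\{|N(0,1)|>\sqrt{\log R}\}\ge R^{-2/3}$. Every cube of half-side $\sqrt{\log R}$ thus has Gaussian measure at most $(1-R^{-2/3})^d\le\exp(-nR^{1/3})$. It follows that
$$P\{\operatorname{dist}(X,S)\le\sqrt{\log R}\}\le(3eR\,e^{-R^{1/3}})^n\le1/2 .$$
Testing with $\operatorname{dist}(\cdot,S)$ gives the lower bound $\frac12\sqrt{\log R}$. ∎

**Proof of Theorem 3.** We prove lower bounds of orders $n^{-\gamma}$ and $n^{-1/2}$ separately.

*Constant lower bounds in $\mathbb R^d$.* Choose $d=2^{jg}$ with $2n\le d<2^{g+1}n$. Let $\phi:\mathbb R\to[0,1]$ be 1-Lipschitz. By (14), every function $d^{-1}\sum_y\pm\phi(\lambda_y(z))$ is 1-Lipschitz and bounded by one. Any two laws on $\mathbb R^d$ therefore satisfy
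$$d_{BL}(\mathcal L,\mathcal L')\ge\frac1d\sum_y\Big|\int\phi\circ\lambda_y\,d(\mathcal L-\mathcal L')\Big|.\tag{15}$$
Taking all $\omega_y=1$ and $\phi=\operatorname{dist}(\cdot,\mathbb Z)$ bounds both distances in (i) below by $c$.

For (ii), take $\phi(t)=\min(|t|,1)$. Under either target law, the mean of $\phi\circ\lambda_y$ is $\kappa\omega_y$, where $\kappa\ge c$ does not depend on $y$ or $\omega$. For $X$ this follows from $n/d\ge2^{-g-1}$. For $X_n$, note that the label $y$ is drawn exactly once with probability at least $n/(2d)$.

Give $\omega$ the uniform prior. With probability at least $1/2$, the label $y$ is never drawn. Conditionally on this event, $\omega_y$ is a fair bit independent of the data. Every estimate of $\kappa\omega_y$ thus has mean absolute error at least $\kappa/4$. By (15), the Bayes risk is at least $\kappa/4$, and hence so is the maximum risk.

*Transfer to $\mathcal H$.* Divide $T$ into $d$ equal cubes $T_x$ with centers $t_x$. For $z\in\mathbb R^d$, define
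$$f_z(t)=\tfrac12z_x\operatorname{dist}_\infty(t,\partial T_x)^\alpha,\qquad t\in T_x.\tag{16}$$
If $|z|_\infty\le1$, then $f_z\in\mathcal H$. Within one cube this is immediate. For points $s,t$ in different cubes, each is within $|s-t|_\infty$ of the boundary of its own cube.

We have $f_z(t_x)=az_x$, where $d^{-\gamma}/4\le a\le1$. If $h$ is 1-Lipschitz on $\mathbb R^d$ and bounded by one, then so is $f\mapsto a\,h((f(t_x)/a)_x)$ on $\ell^\infty(T)$. Replacing each error $z$ by $f_z$ therefore gives (i) and (ii) with the bound $ca\ge c'n^{-\gamma}$.

*The bound $n^{-1/2}$.* Take errors constant in $t$. If they are uniform signs, then $X_n$ and $\tilde X_n$ lie in $n^{-1/2}\mathbb Z$. A standard normal variable has mean distance at least $cn^{-1/2}$ from this lattice. This gives (i).

For (ii), take symmetric errors in $\{-1,0,1\}$ with $P(\epsilon_i\ne0)=q$, where $q=1/2$ or $q=1/2+1/(4\sqrt n)$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/4$. Their total variation distance is therefore below $1/2$. On the other hand,
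$$E\cos X=e^{-q/2},\qquad E\cos X_n=\{1-q(1-\cos n^{-1/2})\}^n .$$
Both expressions have derivative in $q$ at most $-1/5$ on $[0,1]$. Their values at the two parameters thus differ by at least $1/(20\sqrt n)$. Le Cam's two-point bound completes the proof. ∎

### A.6. Proof of Theorem 4

(i) Let $w=\Pi(c_1b_1,\dots,c_nb_n)^{\mathsf T}$. Then
$$\tilde X_n-\sum_ic_ib_i\hat\epsilon_i=\sum_iw_i\epsilon_i,\qquad E|w|^2=\sum_ib_i^2\Pi_{ii}\le k/m .$$
Condition on the multipliers and use the bound following (1). This gives
$$E\|\tilde X_n\circ s_p-\hat X_n^*\|_T\le C\sqrt{k/m}.$$
The map $f\mapsto f\circ s_p$ is a contraction, and $W(X\circ s_p,X)\le C\delta_p$ by (1). Both inequalities now follow from Theorem 2 and the triangle inequality.

(ii) The upper bounds follow from (i), because $\sqrt{k/n}\le n^{-\gamma}$.

For the lower bound $c\delta_p$, use (16) on the $p$ voxels, with independent uniform signs $z_x$. Then $X=f_G$, where $G$ is standard normal in $\mathbb R^p$. In each voxel choose a point $t_x'$ half as far from the boundary as the center $t_x$. Put
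$$h(f)=\min\Big\{1,\ \tfrac12\max_x|f(t_x)-f(t_x')|\Big\}.$$
This function is 1-Lipschitz, and it vanishes at $X_n^*$ and $\hat X_n^*$. With probability at least $1/2$, $\max_x|G_x|\ge c\sqrt{\log2p}$. Since $\delta_p$ is bounded in $p$, we obtain $Eh(X)\ge c\delta_p$. Both suprema are therefore at least $c\delta_p$.

The conditional law of $\hat X_n^*$ is an estimator, so Theorem 3(ii) gives
$$\sup_PE\,d_{BL}(\hat X_n^*,X)\ge cn^{-\gamma}.$$
Finally, Theorem 3(i) and (1) give
$$\sup_Pd_{BL}(X_n^*,X)\ge cn^{-\gamma}-C\delta_p.$$
Combining each of these with the lower bound $c\delta_p$ shows that both suprema are at least $c'(n^{-\gamma}+\delta_p)$. ∎

## References

[1] C. Chang, R.T. Ogden, Bootstrapping sums of independent but not identically distributed continuous processes with applications to functional data, J. Multivariate Anal. 100 (2009) 1291–1303.

[2] H. Zhu, J.G. Ibrahim, N. Tang, D.B. Rowe, X. Hao, R. Bansal, B.S. Peterson, A statistical analysis of brain morphology using wild bootstrapping, IEEE Trans. Med. Imaging 26 (2007) 954–966.

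[3] N.C. Jain, M.B. Marcus, Central limit theorems for C(S)-valued random variables, J. Funct. Anal. 19 (1975) 216–231.

[4] M.R. Kosorok, Bootstraps of sums of independent but not identically distributed stochastic processes, J. Multivariate Anal. 84 (2003) 299–318.

[5] V. Chernozhukov, D. Chetverikov, K. Kato, Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, Ann. Statist. 41 (2013) 2786–2819.

[6] M.E. Lopes, Z. Lin, H.-G. Müller, Bootstrapping max statistics in high dimensions: near-parametric rates under weak variance decay and application to functional and multinomial data, Ann. Statist. 48 (2020) 1214–1229.

[7] V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike, Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions, arXiv:2611.21474.

[8] P. Berthet, D.M. Mason, Revisiting two strong approximation results of Dudley and Philipp, in: High Dimensional Probability, IMS Lecture Notes Monogr. Ser. 51, 2006, pp. 155–172.

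[9] M.D. Cattaneo, R.P. Masini, W.G. Underwood, Yurinskii's coupling for martingales, arXiv:2210.00362.

[10] T. Kutta, P. Kokoszka, Prokhorov metric convergence of the partial sum process for reconstructed functional data, arXiv:2506.21172.

[11] M.D. Cattaneo, R.P. Masini, W.G. Underwood, Higher-order Yurinskii coupling, arXiv:2611.41795.

[12] R. Eldan, D. Mikulincer, A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, Ann. Probab. 48 (2020) 2494–2524.

[13] A. Zhai, A high-dimensional CLT in $W_2$ distance with near optimal convergence rate, Probab. Theory Related Fields 170 (2018) 821–845.

[14] X. Fang, Z.-Y. Su, J. Wang, X. Wang, Sharp fourth-moment Wasserstein CLT bounds, arXiv:2610.35354.

[15] Y. Ruan, Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions, arXiv:2611.33258.

[16] J. Spencer, Six standard deviations suffice, Trans. Amer. Math. Soc. 289 (1985) 679–706.

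[17] S.N. Ethier, A class of degenerate diffusion processes occurring in population genetics, Comm. Pure Appl. Math. 29 (1976) 483–493.

[18] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

[19] J. Bourgain, H. Brezis, On the equation div Y = f and application to control of phases, J. Amer. Math. Soc. 16 (2003) 393–426.

[20] J.E. Littlewood, On bounded bilinear forms in an infinite number of variables, Quart. J. Math. 1 (1930) 164–174.

[21] J. Dunagan, S. Vempala, Optimal outlier removal in high-dimensional spaces, J. Comput. System Sci. 68 (2004) 335–373.

[22] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.
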